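\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\VPM}{\operatorname{VPM}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\barOm}{\overline{\Omega}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Hilbert isometries of the symmetric positive-definite bicone:\\
An elementary proof by central symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real symmetric $n\times n$ matrices with eigenvalues in $(0,1)$ form an open bicone, whose closure parameterizes the extended Gaussian family. Karwowski and Nielsen showed that, for $n\geq 2$, its Hilbert isometries are generated by orthogonal conjugations and by $X\mapsto I-X$. Their proof rests on Walsh's classification of the isometries of all finite-dimensional Hilbert geometries. We give a short, self-contained proof that uses only the definition of the distance and basic linear algebra. Central symmetry forces an isometry to permute the extreme points of the bicone, and one limit of the distance then recovers the entries of the image of any matrix.
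\end{abstract}

\section{Introduction}

We describe the bicone in \S\ref{sec:bicone} and review earlier work on Hilbert isometries in \S\ref{sec:prior}. The steps of the proof and their sources are listed in \S\ref{sec:contrib}.

\subsection{The variance-precision bicone}\label{sec:bicone}

Write $\Sym(n)$ for the real symmetric $n\times n$ matrices and $\preceq$ for the Loewner order. James~\cite{James} represented a centered Gaussian with covariance $\Sigma$ by the matrix $\Sigma(I+\Sigma)^{-1}$. These matrices fill the \emph{variance-precision manifold}
\[
\Omega=\VPM(n)=\{X\in\Sym(n): 0\prec X\prec I\}.
\]
Its closure $\barOm=\{X:0\preceq X\preceq I\}$ also accommodates degenerate covariances and precisions. The set $\Omega$ is open, bounded, convex, and symmetric about its center $C=\frac12 I$, since $2C-X=I-X$.

Karwowski and Nielsen computed the Hilbert distance of $\Omega$ in~\cite[Theorem~1]{KN} and studied its Finsler structure in~\cite{KN2}. Their main result~\cite[Theorem~5]{KN} is that for $n\geq2$ the only isometries are
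\begin{equation}\label{eq:maps}
X\mapsto U^\top XU \qquad\text{and}\qquad X\mapsto I-U^\top XU,\qquad U\in O(n).
\end{equation}
Throughout, an isometry is a distance-preserving bijection. No other regularity is assumed.

\subsection{Isometries of Hilbert geometries}\label{sec:prior}

Hilbert geodesics need not be unique, so an isometry need not preserve straight lines. De la Harpe~\cite{dlH} determined which lines are unique geodesics. He deduced that the isometries of a strictly convex domain are projective, and he found a non-projective isometry of the triangle. Polytopes were treated by Lemmens and Walsh~\cite{LW}, and a direct treatment of planar domains was given by Matveev and Troyanov~\cite{MT}. Using horofunction boundaries and gauge-reversing maps, Walsh~\cite[Corollary~1.4]{Walsh} proved that non-projective isometries exist exactly when the cone over the domain is symmetric and not Lorentzian. Speer~\cite[Theorem~1.3]{Speer} showed, by a study of unique geodesics and ``focusing points'', that all isometries are projective if some chord joins two extreme points.

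The proof in~\cite{KN} applies Walsh's theorem, extends the resulting collineation by a lemma of Shiffman~\cite{Shiffman}, and lifts it to a linear map by the fundamental theorem of projective geometry. It then classifies these linear maps using the known automorphisms of the positive-definite cone. Speer's theorem could replace the first part, but it is again a substantial general result, and the classification would remain to be done. None of these results is used below.

\subsection{Contributions and paper outline}\label{sec:contrib}

Our contribution is a simpler proof of the classification. Section~\ref{sec:dist} derives the distance formula and its invariances, and Section~\ref{sec:chords} proves the facts we need about unique geodesics. Section~\ref{sec:char} then shows that an arbitrary isometry $\Phi$:
\begin{itemize}
\item induces a permutation $P\mapsto P'$ of the orthogonal projections (Proposition~\ref{prop:perm});
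\item fixes the center and permutes the apexes $0$ and $I$ (Proposition~\ref{prop:center});
\item satisfies $\lmax(P'\Phi(Y))=\lmax(PY)$ if it fixes the apexes (Proposition~\ref{prop:read});
\item is therefore one of the maps~\eqref{eq:maps} (Theorem~\ref{thm:main}).
\end{itemize}

Several ingredients are classical, and are reproved here. The ratio $M$ is Birkhoff's~\cite{Birkhoff}. In Lemma~\ref{lem:rigid}, part~(a) is standard~\cite[Lemma~3.5]{Speer}, and parts~(b) and~(c) are special cases of~\cite[Proposition~2]{dlH}. Following lines through extreme points, and comparing two maps along them, is the method of~\cite{dlH,LW,Speer,Walsh}. The limit~\eqref{eq:limit} is, up to a constant factor, the exponential of a horofunction (see~\cite{Walsh}). The final choice of signs comes from proofs of Wigner's theorem~\cite{Bargmann}. The two shortcuts that appear to be new are the use of the point $\Phi^{-1}(C)$ in Proposition~\ref{prop:perm}, and the identification of $\Phi$ from~\eqref{eq:limit} without first proving that it is projective.

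\section{Hilbert distance and Birkhoff ratio on the VPM}\label{sec:dist}

\begin{definition}[Chords and Hilbert distance]
A chord is a nonempty intersection of $\Omega$ with an affine line. It is an open segment $(F,E)$ with two ends $F,E\in\partial\Omega$. If $F,X,Y,E$ lie in this order, with $X,Y\in\Omega$, then
\[
d_H(X,Y)=d_H(Y,X)=\log\frac{\|X-E\|\,\|Y-F\|}{\|Y-E\|\,\|X-F\|}.
\]
\end{definition}

\begin{remark}\label{rk:chord}
The map $(1-t)F+tE\mapsto\log\frac{t}{1-t}$ is an isometry of the chord onto $\bbR$. So an isometry between two chords extends continuously to their ends, and it is determined by the images of one point and one end.
\end{remark}

\begin{definition}[Birkhoff ratio]
For $X,Y\in\Omega$, let $M(X,Y)$ be the least $\lambda$ such that $X\preceq\lambda Y$ and $I-X\preceq\lambda(I-Y)$. Equivalently,
\begin{equation}\label{eq:M}
M(X,Y)=\max\left\{\lmax(Y^{-1}X),\ \lmax\big((I-Y)^{-1}(I-X)\big)\right\}.
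\end{equation}
\end{definition}

The two defining inequalities show that $M(X,Y)\geq1$, with equality only if $X=Y$, and that
\begin{equation}\label{eq:sub}
M(X,Y)\leq M(X,Z)\,M(Z,Y).
\end{equation}

\begin{proposition}[Distance formula]\label{prop:dist}
For $X,Y\in\Omega$ and $\lambda>1$,
\begin{equation}\label{eq:geo}
M(X,Y)\leq\lambda\quad\Longleftrightarrow\quad \lambda Y=X+(\lambda-1)E\ \text{ for some }E\in\barOm .
\end{equation}
If $\lambda=M(X,Y)$, then $E$ is the end beyond $Y$ of the chord through $X$ and $Y$. Moreover,
\begin{equation}\label{eq:d}
d_H(X,Y)=\log M(X,Y)+\log M(Y,X).
\end{equation}
\end{proposition}

\begin{proof}
Solving for $E$ gives $E=Y+\frac{Y-X}{\lambda-1}$. The conditions $E\succeq0$ and $I-E\succeq0$ are exactly the two inequalities defining $M$, which proves~\eqref{eq:geo}. For $X\neq Y$, the point $E$ moves away from $Y$ as $\lambda$ decreases, so it reaches the end of the chord at $\lambda=M(X,Y)$. Since $X-E=\lambda(Y-E)$, we get $M(X,Y)=\|X-E\|/\|Y-E\|$. Exchanging $X$ and $Y$ gives the other factor of the cross-ratio.
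\end{proof}

Equations~\eqref{eq:M} and~\eqref{eq:d} are the closed formula of~\cite[Theorem~1]{KN}, and~\eqref{eq:sub} gives the triangle inequality.

\begin{corollary}[Invariance]\label{cor:inv}
The maps~\eqref{eq:maps} are isometries of $\Omega$.
\end{corollary}

\begin{proof}
They are bijections of $\Omega$ that preserve or exchange the two inequalities defining $M$.
\end{proof}

\section{Extreme points and rigid chords of the VPM}\label{sec:chords}

A \emph{projection} is a matrix $P\in\Sym(n)$ with $P^2=P$. This includes $0$ and $I$.

\begin{lemma}[Extreme points]\label{lem:ext}
The extreme points of $\barOm$ are the projections.
\end{lemma}

\begin{proof}
If $E\in\barOm$ has an eigenvector $v$ with eigenvalue in $(0,1)$, then $E\pm\eps vv^\top\in\barOm$ for small $\eps$, so $E$ is not extreme. Conversely, let a projection $P$ equal $sE+(1-s)F$ with $E,F\in\barOm$ and $0<s<1$. Then $0\preceq sE\preceq P$ and $0\preceq s(I-E)\preceq I-P$. So $E$ vanishes on $\ker P$ and $I-E$ vanishes on $\range P$, which means that $E=P$.
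\end{proof}

\begin{definition}[Rigid chord]
A point $Z\in\Omega$ is between $X$ and $Y$ if $d_H(X,Z)+d_H(Z,Y)=d_H(X,Y)$. A chord is rigid if it contains every point that is between two of its points.
\end{definition}

\begin{lemma}\label{lem:rigid}
\begin{itemize}
\item[(a)] An isometry $\Phi$ of $\Omega$ maps each rigid chord onto a rigid chord.
\item[(b)] A chord with a projection as one of its ends is rigid.
\item[(c)] Both ends of a rigid chord through $C$ are projections.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The image $S$ is isometric to $\bbR$ and contains every point between two of its points. Label any three distinct points of $S$ so that $Z$ is between $X$ and $Y$. The straight segment $[X,Y]$ lies in $S$, and it has a point at the same distances from $X$ and $Y$ as $Z$. In $\bbR$ these distances determine a point, so $Z\in[X,Y]$. Thus $S$ lies in a chord. It fills that chord, because a distance-preserving map $\bbR\to\bbR$ is onto.

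(b) Let $X,Y$ lie on the chord, with the projection $P$ as the end beyond $Y$, and let $Z\neq X,Y$ be between them. Put $\alpha=M(X,Z)>1$ and $\beta=M(Z,Y)>1$. By~\eqref{eq:sub} and~\eqref{eq:d}, betweenness forces $M(X,Y)=\alpha\beta$. Proposition~\ref{prop:dist} gives $E,F\in\barOm$ with
\[
\alpha Z=X+(\alpha-1)E,\qquad \beta Y=Z+(\beta-1)F,\qquad \alpha\beta Y=X+(\alpha\beta-1)P.
\]
Hence $(\alpha\beta-1)P=(\alpha-1)E+\alpha(\beta-1)F$. As $P$ is extreme, $E=P$, and the first equation puts $Z$ on the chord.

(c) Write the ends as $C\pm H$, and suppose that $C+H$ is not extreme. Then $C+H\pm K\in\barOm$ for some $K\neq0$, and $K$ is not a multiple of $H$ because $C+H$ is an end. By central symmetry, $C-H\pm K\in\barOm$ too. The points $X=C-\frac12H$, $Y=C+\frac12H$ and $Z=C+\frac13K$ of $\Omega$ satisfy
\[
\tfrac32Z=X+\tfrac12(C+H+K),\qquad 2Y=Z+(C+H-\tfrac13K).
\]
By~\eqref{eq:geo}, $M(X,Z)\leq\frac32$ and $M(Z,Y)\leq2$. Changing the sign of $H$ gives $M(Y,Z)\leq\frac32$ and $M(Z,X)\leq2$. Therefore
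\[
d_H(X,Z)+d_H(Z,Y)\leq\log9=d_H(X,Y).
\]
So $Z$ is between $X$ and $Y$ but off the chord, and the chord is not rigid.
\end{proof}

\section{Characterisation of the isometries}\label{sec:char}

From now on, $n\geq2$ and $\Phi$ is an isometry of $\Omega$.

\subsection{Isometries permute the projections}

The chords ending at a given projection are mapped to chords. The main issue is whether their images still share an end; for de la Harpe's isometry of the triangle, the analogous statement fails. Here one of the images passes through the center, and this settles the matter.

\begin{proposition}\label{prop:perm}
There is a permutation $P\mapsto P'$ of the projections such that $\Phi$ maps every chord with end $P$ onto a chord with end $P'$, sending the end $P$ to the end $P'$.
\end{proposition}

\begin{proof}
Fix a projection $P$. Let $X=\Phi^{-1}(C)$, let $Y\in\Omega$ be arbitrary, and set
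\[
X_t=(1-t)P+tX,\qquad Y_t=(1-t)P+tY\qquad(0<t\leq1).
\]
By Lemma~\ref{lem:rigid}(a,b), the chords from $P$ through $X$ and through $Y$ are mapped onto rigid chords. So, as $t\to0$, the points $\Phi(X_t)$ and $\Phi(Y_t)$ tend to ends of these image chords, which we call $P'$ and $E$. The first image chord contains $C$, so $P'$ is a projection by Lemma~\ref{lem:rigid}(c). It does not depend on $Y$. We claim that $E=P'$.

Choose $\lambda>1$ with $M(X,Y),M(Y,X)\leq\lambda$. Since $P\preceq\lambda P$ and $I-P\preceq\lambda(I-P)$, we also have $M(X_t,Y_t),M(Y_t,X_t)\leq\lambda$. Hence
\[
M\big(\Phi(Y_t),\Phi(X_t)\big)\leq \exp d_H\big(\Phi(X_t),\Phi(Y_t)\big)=\exp d_H(X_t,Y_t)\leq\lambda^2 .
\]
Apply~\eqref{eq:geo} and let $t\to0$. As $\barOm$ is closed, $\lambda^2P'=E+(\lambda^2-1)F$ for some $F\in\barOm$. Since $P'$ is extreme, $E=P'$.

The same construction for $\Phi^{-1}$ gives the inverse of $P\mapsto P'$.
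\end{proof}

\begin{proposition}[Apexes and center]\label{prop:center}
We have $\{0',I'\}=\{0,I\}$ and $\Phi(C)=C$.
\end{proposition}

\begin{proof}
Two projections $P,Q$ are the ends of a chord exactly when $\frac12(P+Q)\in\Omega$. This says that $\ker P\cap\ker Q$ and $\range P\cap\range Q$ are zero, that is, $\range P\oplus\range Q=\bbR^n$. By Proposition~\ref{prop:perm}, the permutation and its inverse preserve this relation. The only subspaces with a unique complement are $\{0\}$ and $\bbR^n$, so $\{0',I'\}=\{0,I\}$.

As $n\geq2$, there is a projection $P\neq0,I$. Put $Q=I-P$. The center lies on the chords $(0,I)$ and $(P,Q)$, so
\[
\Phi(C)=tI=sP'+(1-s)Q'
\]
for some $s,t\in(0,1)$, where $P',Q'\notin\{0,I\}$. Comparing the spectra of $tI-sP'$ and $(1-s)Q'$ gives $\{t-s,t\}=\{0,1-s\}$. Thus $t=s=\frac12$.
\end{proof}

\subsection{Recovering an isometry from the projections}

Call $\Phi$ \emph{normalised} if $0'=0$ and $I'=I$. By Proposition~\ref{prop:center}, either $\Phi$ or $X\mapsto I-\Phi(X)$ is normalised. For a projection $P$ and $a,b\in(0,1)$, write
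\[
P_{a,b}=aP+b(I-P)\in\Omega .
\]

\begin{lemma}\label{lem:square}
If $\Phi$ is normalised, then $\Phi(P_{a,b})=P'_{a,b}$ for all $P$, $a$ and $b$.
\end{lemma}

\begin{proof}
We use Remark~\ref{rk:chord} three times. First, $\Phi$ fixes the point $C$ and the ends of the chord $(0,I)$, so it fixes this chord pointwise. This covers $P\in\{0,I\}$.

For any other $P$, the points $P_{a,b}$ form an open square, which is the section of $\Omega$ by the span of $P$ and $I$. The linear map $L:P_{a,b}\mapsto P'_{a,b}$ carries it onto the square of $P'$, and preserves distances by~\eqref{eq:M} and~\eqref{eq:d}. Both $\Phi$ and $L$ map the diagonal $(P,I-P)$ onto the chord from $P'$ through $C$, with $P\mapsto P'$ and $C\mapsto C$. So they agree on this diagonal.

Finally, $P_{a,b}$ lies on the chord from $0$ through the point $D=P_{a,b}/(a+b)$ of the diagonal. Both maps send this chord onto the chord from $0$ through $\Phi(D)=L(D)$, fixing the end $0$. So they agree at $P_{a,b}$.
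\end{proof}

For $A,B\succeq0$, the quantity $\lmax(AB)=\lmax(A^{1/2}BA^{1/2})$ is nonnegative and continuous in $(A,B)$. We use this in the limits below.

\begin{proposition}\label{prop:read}
If $\Phi$ is normalised, then for all $Y\in\Omega$ and all projections $P,Q$,
\begin{equation}\label{eq:read}
\lmax\big(P'\Phi(Y)\big)=\lmax(PY),\qquad \lmax(P'Q')=\lmax(PQ).
\end{equation}
\end{proposition}

\begin{proof}
Let $W=P_{\eps^2,\eps}$ and let $\eps\to0$. Then $W\to0$ and $\eps^2W^{-1}=P+\eps(I-P)\to P$. By~\eqref{eq:M}, we have $\eps^2M(Y,W)\to\lmax(PY)$ and $M(W,Y)\to\lmax((I-Y)^{-1})$. Therefore
\begin{equation}\label{eq:limit}
\lim_{\eps\to0}\ \eps^2\exp d_H(Y,P_{\eps^2,\eps})=\frac{\lmax(PY)}{1-\lmax(Y)} .
\end{equation}
By Lemma~\ref{lem:square}, the left side is unchanged when $(Y,P)$ is replaced by $(\Phi(Y),P')$. Taking $P=I$ shows that $\lmax(\Phi(Y))=\lmax(Y)$. The denominators then cancel, and the first identity follows for every $P$. For the second, take $Y=Q_{a,b}$, so that $\Phi(Y)=Q'_{a,b}$, and let $(a,b)\to(1,0)$.
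\end{proof}

\begin{theorem}[{Isometries of the VPM, \cite[Theorem~5]{KN}}]\label{thm:main}
For $n\geq2$, the isometries of $(\VPM(n),d_H)$ are exactly the maps $X\mapsto U^\top XU$ and $X\mapsto I-U^\top XU$ with $U\in O(n)$.
\end{theorem}

\begin{proof}
These maps are isometries by Corollary~\ref{cor:inv}. It remains to show that a normalised $\Phi$ is an orthogonal conjugation.

Since $\lmax(PQ)=\|QP\|_{\mathrm{op}}^2$, the permutation $P\mapsto P'$ preserves orthogonality of ranges by~\eqref{eq:read}. It thus sends the $n$ rank-one projections of any orthonormal basis to $n$ nonzero, mutually orthogonal projections, which must have rank one. So for each unit vector $u$ there is a unit vector $u'$, defined up to sign, with $(uu^\top)'=u'u'^\top$. Now~\eqref{eq:read} becomes
\begin{equation}\label{eq:vec}
u'^\top\Phi(Y)\,u'=u^\top Yu,\qquad |\langle u',v'\rangle|=|\langle u,v\rangle| .
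\end{equation}

Let $e_1,\ldots,e_n$ be the standard basis, let $w=(e_1+\cdots+e_n)/\sqrt n$, and fix a sign for $w'$. The vectors $e_i'$ are orthonormal, and we choose their signs so that $\langle e_i',w'\rangle=1/\sqrt n$. For $u=(e_i+e_j)/\sqrt2$ with $i\neq j$, the second identity in~\eqref{eq:vec} gives $u'=(\pm e_i'\pm e_j')/\sqrt2$. The two signs agree, because $\langle u',w'\rangle\neq0$.

Define $U\in O(n)$ by $U^\top e_i=e_i'$. Then $u'=\pm U^\top u$ whenever $u$ is one of the vectors $e_i$ or $(e_i+e_j)/\sqrt2$. By the first identity in~\eqref{eq:vec}, the quadratic forms of $U\Phi(Y)U^\top$ and $Y$ agree at these vectors. These values determine every entry of a symmetric matrix, so $\Phi(Y)=U^\top YU$.
\end{proof}

\section{Discussion and perspectives}

Table~\ref{tab} compares the two proofs. The classification of linear cone automorphisms~\cite[Theorem~4]{KN}, an intermediate step there, is now a consequence. Indeed, a linear automorphism of the cone $\{(tX,t):X\in\Omega,\ t>0\}$ induces a bijection of $\Omega$ that preserves chords and cross-ratios. This bijection is an isometry, hence one of the maps~\eqref{eq:maps}.

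\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{p{0.21\textwidth}p{0.37\textwidth}p{0.32\textwidth}}
Task & Proof in~\cite{KN} & Present proof\\ \hline
Controlling an arbitrary isometry & Walsh's theorem and a computation of the dual cone & Rigid chords and the center (Proposition~\ref{prop:perm})\\[3pt]
Passing to a linear map & Shiffman's lemma and the fundamental theorem of projective geometry & Not needed\\[3pt]
Finding $U$ & Analysis of linear cone maps and the automorphisms of the positive-definite cone & The limit~\eqref{eq:limit} and a choice of signs\\ \hline
\end{tabular}
\end{table}

The hypothesis $n\geq2$ enters only when we fix the center in Proposition~\ref{prop:center}. It cannot be dropped, since $\VPM(1)$ is isometric to $\bbR$ and so admits translations.

Lemma~\ref{lem:rigid} and Proposition~\ref{prop:perm} rely on convexity and central symmetry, with projections serving only as extreme points. The same approach may therefore shorten the computation of the Hilbert isometries of other matrix unit balls.

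\begin{thebibliography}{99}

\bibitem{Bargmann}
V.~Bargmann.
Note on Wigner's theorem on symmetry operations.
\emph{J. Math. Phys.} 5 (1964), 862--868.

\bibitem{Birkhoff}
G.~Birkhoff.
Extensions of Jentzsch's theorem.
\emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{dlH}
P.~de la Harpe.
On Hilbert's metric for simplices.
In \emph{Geometric Group Theory, Vol.~1}, London Math. Soc. Lecture Note Ser. 181, Cambridge University Press, 1993, 97--119.

\bibitem{James}
A.~T. James.
The variance information manifold and the functions on it.
In \emph{Multivariate Analysis III}, Academic Press, 1973, 157--169.

\bibitem{KN}
J.~Karwowski and F.~Nielsen.
Hilbert geometry of the symmetric positive-definite bicone: Application to the geometry of the extended Gaussian family.
arXiv:2508.14369, version of August 2025.

\bibitem{KN2}
J.~Karwowski and F.~Nielsen.
Geometric structures and deviations on James' symmetric positive-definite matrix bicone domain.
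arXiv:2603.02483, 2026.

\bibitem{LW}
B.~Lemmens and C.~Walsh.
Isometries of polyhedral Hilbert geometries.
\emph{J. Topol. Anal.} 3 (2011), 213--241.

\bibitem{MT}
V.~S. Matveev and M.~Troyanov.
Isometries of two dimensional Hilbert geometries.
\emph{Enseign. Math.} 61 (2015), 453--460.

\bibitem{Shiffman}
B.~Shiffman.
Synthetic projective geometry and Poincar\'e's theorem on automorphisms of the ball.
\emph{Enseign. Math.} 41 (1995), 201--215.

\bibitem{Speer}
T.~Speer.
Isometries of the Hilbert metric.
Thesis, arXiv:1411.1826, 2014.

\bibitem{Walsh}
C.~Walsh.
Gauge-reversing maps on cones, and Hilbert and Thompson isometries.
\emph{Geom. Topol.} 22 (2018), 55--104.

\end{thebibliography}

\end{document}
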